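\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Collapse at the Threshold: When Gradient Noise Does and Does Not Attract SGD to an Invariant Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Kunin, Yamamura and Ganguli gave a sufficient condition for an affine invariant set to be stochastically attractive under stochastic gradient flow (SGF). They left open necessary conditions, discrete stochastic gradient descent (SGD), and curved sets. Let $\Lambda$ and $\kappa$ be the worst-case Lyapunov exponents normal and tangent to the set. We prove that attractivity forces $2\Lambda\le\max(\kappa,0)$, for both SGD and SGF, with no compactness, recurrence or nondegeneracy assumption. The factor $2$ is optimal. In particular, a set with $\Lambda>0$ can be attractive, and we show that no condition on finitely many derivatives along the set characterizes attractivity in general. We then prove that $\Lambda<0$ is necessary and sufficient in two settings: SGF near any affine invariant set with nondegenerate noise, and SGD or SGF near a nondegenerate, possibly curved, manifold of common critical points. Both results cover the critical case $\Lambda=0$. The first needs no recurrence and the second no irreducibility.
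\end{abstract}

\section{Introduction}

Symmetries of a neural network create subsets of parameter space that SGD cannot leave, such as the set where a neuron vanishes or where two neurons coincide. Chen et al.~\cite{chen} showed that gradient noise can make these sets attractive even when the loss curves downward away from them. Their main theorem \cite[Thm.~4.2]{chen} guarantees this \emph{stochastic collapse} when an inequality between curvature and noise holds at every point of the set and in every normal direction. Their converse is limited to one dimension and excludes the threshold.

Linearization suggests replacing the pointwise inequality by the sign of a transverse Lyapunov exponent $\Lambda$. That a negative exponent gives stability is a classical principle. The subject of this paper is the converse, which turns out to be false in general. We make four contributions.
\begin{enumerate}
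\item We prove a necessary condition, $2\Lambda\le\max(\kappa,0)$, for every affine invariant set of SGD or SGF (Sec.~\ref{sec:general}).
\item We show that the factor $2$ is optimal, and that under the hypotheses of \cite{chen} no criterion of finite order is both necessary and sufficient (Sec.~\ref{sec:general}).
\item We prove that attractivity is equivalent to $\Lambda<0$ for affine sets with nondegenerate noise and for nondegenerate manifolds of common critical points (Sec.~\ref{sec:exact}).
\item We deduce the exact collapse threshold of a single neuron, in continuous and in discrete time (Sec.~\ref{sec:neuron}).
\end{enumerate}

\section{Related Work}

\textbf{Stability of SGD.}
Ziyin et al.~\cite{ziyin} characterize stability of the linearized iteration at a fixed point when the Lyapunov exponent is nonzero. Chemnitz and Engel~\cite{ce} treat the nonlinear iteration near a manifold of interpolating minima. They show that the sign of a nonzero exponent decides whether a minimum lies in the support of the limit of SGD, under a condition that makes the random matrices strongly irreducible and proximal. Ramachandran and Sra~\cite{rs} work with a pointwise condition of the same kind as \cite{chen}. Our results allow motion along the invariant set, reducible matrices, and a zero exponent.

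\textbf{Extinction and persistence.}
Stability under a negative exponent goes back to Khasminskii~\cite{khas} for equilibria. General versions for invariant sets are in \cite{fs,nn,bht}. Theorem~\ref{thm:general}(a) is a uniform form of this principle, and we claim no novelty for it. In the other direction, persistence theory \cite{benaim,bbps,hs} proves a strong form of repulsion when the dynamics is confined and every invariant measure of the projectivized linearization has a positive exponent. For deterministic systems, one invariant measure with a positive normal exponent already destroys Lyapunov stability \cite{abs}. We show that this last statement fails in the presence of noise, and we find its sharp replacement.

\textbf{The critical case.}
A zero exponent has been treated at a fixed point of a nondegenerate diffusion by Baxendale~\cite{bax}, for random interval maps in \cite{gh}, and for particular population models in \cite{ns}. Theorem~\ref{thm:elliptic} passes from a point to an unbounded set whose internal dynamics may have no invariant probability measure. Theorem~\ref{thm:stationary} covers finite data sets and discrete time in any dimension.

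\textbf{Borrowed tools.}
We use Pliss's record times \cite{pliss}, the instability bootstrap of Guo and Strauss \cite{gs}, and coupling by feedback and a change of measure \cite{hms}. The inputs on random matrices, including the idea of centering the norm cocycle, come from \cite{bl,bq}. Our counterexample rests on a competition between escape rates of the kind found in noisy heteroclinic networks \cite{bakhtin}.

\section{Two Exponents Attached to an Invariant Set}
\label{sec:setup}

Let $\ell_1,\dots,\ell_n:\R^d\to\R$ be per-sample losses whose Hessians are bounded by $L$ and $L$-Lipschitz. Put $\cL=\frac1n\sum_i\ell_i$. With learning rate $\eta$ and batch size $\beta$, the two dynamics are
\begin{align}
\text{SGD:}\quad&\theta_{t+1}=\theta_t-\frac{\eta}{\beta}\sum_{i\in\cB_t}\nabla\ell_i(\theta_t),\\
\text{SGF:}\quad&d\theta_t=-\nabla\cL(\theta_t)\,dt-\sum_{i=1}^n\nabla g_i(\theta_t)\,dW^i_t,
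\qquad g_i=\sqrt{\tfrac{\eta}{\beta n}}\,(\ell_i-\cL).
\end{align}
Batch indices are independent and uniform. The diffusion matrix is $D=\frac12\sum_i\nabla g_i\nabla g_i^\intercal$, so this is the SGF of \cite{chen}. One difference is that we impose smoothness on the $\ell_i$, whereas \cite{chen} imposes it on $\cL$ and $D$.

\begin{definition}[Stochastic Attractivity \cite{chen}]
\label{def:attr}
An invariant set $A$ is \emph{attractive} if for all $\rho,\epsilon>0$ there is $\delta>0$ such that $d(\theta_0,A)<\delta$ implies $\PP[\sup_t d(\theta_t,A)\ge\epsilon]\le\rho$.
\end{definition}

\begin{definition}[Admissible Sets]
A nonempty set $A\subsetneq\R^d$ is \emph{admissible} if it is of one of two types.
\begin{itemize}
\item An \emph{affine invariant set}: an affine subspace along which every $\nabla\ell_i$ is tangent.
\item A \emph{stationary manifold}: a closed $C^2$ submanifold of positive reach on which every $\nabla\ell_i$ vanishes.
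\end{itemize}
\end{definition}

The first type includes the sign and permutation invariant sets of \cite{chen}. The second includes any common critical point and any compact manifold of interpolating minima. Positive reach means that each point within some distance $r_0>0$ of $A$ has a unique nearest point in $A$.

For affine $A$, the Hessian bounds are needed only within a fixed distance of $A$. Indeed, for $x\in A$, normal $y$ and a cutoff $\chi$, we may replace $\ell_i(x+y)$ by $\ell_i(x)+\chi(y)(\ell_i(x+y)-\ell_i(x))$.

\textbf{The linearization splits.}
Let $\cT_a$ and $\cN_a$ be the tangent and normal spaces at $a\in A$. The trajectory $X_t$ from $a$ stays in $A$, and these spaces are constant along it. Differentiating the defining property of $A$ shows that $H_i(a)=\nabla^2\ell_i(a)$ preserves $\cT_a$. Being symmetric, it also preserves $\cN_a$. The linearized flow along $X_t$ therefore has the form $\Psi_t=J_t\oplus\Phi_t$ on $\cT_a\oplus\cN_a$.

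\begin{definition}[Transverse and Tangential Exponents]
\[
\Lambda=\lim_{t\to\infty}\frac1t\sup_{a\in A}\E\log\|\Phi_t\|,
\qquad
\kappa=\lim_{t\to\infty}\frac1t\sup_{a\in A}\E\log\|J_t\|,
\]
where $t$ runs over the integers. If $A$ is a point, $\kappa=-\infty$.
\end{definition}

By subadditivity, both limits exist in $[-\infty,\infty)$ and equal the infima over $t\ge1$. On a stationary manifold $J_t=I$, so $\kappa\le0$. Averaging over unit vectors $v\in\cN_a$ gives
\begin{equation}
\label{eq:vector}
\sup_{a\in A,\ |v|=1}\E\log|\Phi_tv|\ \ge\ \Lambda t-C_d ,
\end{equation}
because $|\Phi v|\ge\|\Phi\|\,|\ip{\xi}{v}|$ for a top singular vector $\xi$ of $\Phi$.

\textbf{The earlier condition in these terms.}
Write $G_i=\nabla^2g_i$. Under SGF, It\^o's formula shows that $\log|\Phi_tv|$ has drift $b$ and variance rate $\varsigma^2$, evaluated at the current base point and direction, where
\[
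\varsigma^2(a,v)=\sum_i\ip{v}{G_i(a)v}^2,\qquad
b(a,v)=-\ip{v}{\nabla^2\cL(a)v}+\tfrac12\sum_i|G_i(a)v|^2-\varsigma^2(a,v).
\]
The two inequalities of \cite[Thm.~4.2]{chen} read $\varsigma^2>\delta$ and $b<-\delta\varsigma^2$. By Eq.~\ref{eq:vector} they imply $\Lambda\le-\delta^2$. We call the first of them the \emph{radial noise condition}:
\begin{equation}
\tag{R}
\inf\{\varsigma^2(a,v):\ a\in A,\ v\in\cN_a,\ |v|=1\}>0 .
\end{equation}

\textbf{Independent coordinates.}
The pointwise condition can miss the whole noise-driven regime. For $dy_j=\mu y_j\,dt+\zeta y_j\,dW^j$ with $1\le j\le k$, we have $\Lambda=\mu-\zeta^2/2$. In the diagonal direction, $b=\mu+\zeta^2/2-\zeta^2/k$. So if $\mu>0$ and $k\ge2$, the condition fails at every noise level.

\section{Tangential Instability Can Hide Transverse Growth}
\label{sec:general}

Since $\Psi_t$ is block diagonal, a normal displacement $y$ pushes the trajectory along $A$ only at order $|y|^2$. Starting at distance $\delta$, we therefore expect a normal displacement $\delta e^{\Lambda t}$ and a tangential one of about $\delta^2e^{\kappa t}$. If the second becomes large first, the trajectory may leave the repelling part of $A$ before it can escape. The next two theorems make this precise.

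\begin{theorem}[A Necessary Condition for Stochastic Attraction]
\label{thm:general}
Let $A$ be admissible, and consider either SGD or SGF.
\begin{enumerate}
\item[(a)] If $\Lambda<0$, then $A$ is attractive. More precisely, there are $p,C,\epsilon_0>0$ such that
\[
\PP\Big[\sup_td(\theta_t,A)\ge\epsilon\Big]\le C\big(d(\theta_0,A)/\epsilon\big)^p\qquad\text{for all }\epsilon\le\epsilon_0 .
\]
\item[(b)] If $A$ is attractive, then $2\Lambda\le\max(\kappa,0)$.
\item[(c)] For SGF, suppose $A$ is affine and $D(a)$ is positive definite on $\cT_a$, uniformly in $a\in A$. If $A$ is attractive, then $\Lambda\le0$.
\end{enumerate}
\end{theorem}

For (b), we find many times at which the linear solution has grown at nearly rate $\Lambda$ since every earlier time. We then choose the initial distance so that one of them is the time of escape. The proof is in App.~\ref{app:general}.

\begin{theorem}[Sharpness and Failure of Finite-Order Criteria]
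\label{thm:sharp}
Let $q\ge2$ be even, $\Lambda_0\ge0$ and $\kappa_0>q\Lambda_0$. There are two smooth two-sample problems on $\R^2$, each with the affine invariant set $A=\R\times\{0\}$, such that:
\begin{enumerate}
\item[(i)] both satisfy (R) and have SGF exponents $(\Lambda,\kappa)=(\Lambda_0,\kappa_0)$;
\item[(ii)] their per-sample losses have the same derivatives of order less than $q$ at every point of $A$;
\item[(iii)] $A$ is attractive for the SGF of one and not for that of the other.
\end{enumerate}
\end{theorem}

With $q=2$, both behaviors occur throughout the region $0\le2\Lambda<\kappa$. So the factor $2$ in Theorem~\ref{thm:general}(b) cannot be increased. The examples, given in App.~\ref{app:sharp}, meet the regularity and noise hypotheses of \cite[Thm.~4.2]{chen}. Since $q$ is arbitrary, the curvature inequality in that theorem cannot be replaced by any necessary and sufficient condition that uses derivatives of bounded order along $A$.

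\section{Nondegeneracy Makes the Collapsing Condition Exact}
\label{sec:exact}

Condition (R) alone does characterize the scale-invariant form of attractivity. This adapts a classical argument for linear equations \cite{khas}.

\begin{theorem}[Attraction at a Proportional Scale]
\label{thm:scale}
Let $A$ be an affine invariant set of SGF satisfying (R). Then $\Lambda<0$ if and only if Definition~\ref{def:attr} holds with $\delta=c(\rho)\epsilon$ for all small $\epsilon$.
\end{theorem}

For Definition~\ref{def:attr} itself, Theorem~\ref{thm:sharp} shows that a further hypothesis is needed. It is enough that the linearized noise act in all directions:
\begin{equation}
\tag{E}
\sum_i\ip{\nabla g_i(a)+G_i(a)v}{\xi}^2\ge c_0|\xi|^2
\quad\text{for all } a\in A,\ \text{unit } v\in\cN_a,\ \xi\in\R^d ,
\end{equation}
for some $c_0>0$. Condition (R) is the case $\xi=v$.

\begin{theorem}[Necessary and Sufficient Condition for Affine Sets]
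\label{thm:elliptic}
An affine invariant set of SGF that satisfies (E) is attractive if and only if $\Lambda<0$.
\end{theorem}

When $\Lambda=0$, the escape time may have infinite mean, so nonlinear errors have a long time to accumulate. Since $X_t$ need not be recurrent, ergodic averaging is not available. App.~\ref{app:affine} instead bounds the time Brownian motion spends near a moving boundary before crossing it, uniformly over all boundaries.

\textbf{Stationary manifolds.}
Here much weaker nondegeneracy suffices, and discrete SGD is covered as well. Let $\cH$ be the closure of the set of tuples $H(a)=(H_1(a),\dots,H_n(a))$, $a\in A$. For a batch $\cB$, write $H_{\cB}=\frac1\beta\sum_{i\in\cB}H_i$.
\begin{itemize}
\item[(N1)] There is $c_0>0$ with $\sum_i|H_i(a)v|^2\ge c_0|v|^2$ for all $a\in A$ and $v\in\cN_a$.
\item[(N2)] For all $H\in\cH$, all batches $\cB$ and all $h,h'\in\operatorname{spec}(H_{\cB})\cup\{0\}$, we have $\eta(h+h')\ne2$.
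\end{itemize}
Condition (N1) is weaker than (R). At a point, it says that the Hessians have no common kernel. Condition (N2) holds whenever $\eta L<1$. At a point, it excludes only finitely many learning rates.

\begin{theorem}[Necessary and Sufficient Condition for Stationary Manifolds]
\label{thm:stationary}
Let $A$ be a stationary manifold. Assume (N1) in the case of SGF, and (N1) and (N2) in the case of SGD. Then $A$ is attractive if and only if $\Lambda<0$. If $\Lambda=0$, then for every $\rho>0$ there are $\epsilon>0$ and initial points arbitrarily close to $A$ from which the process reaches distance $\epsilon$ with probability at least $1-\rho$.
\end{theorem}

The proof is in App.~\ref{app:stationary}. Symmetry of the Hessians splits the normal space into strongly irreducible blocks. Each critical block carries a H\"older continuous martingale, and the maximum of these martingales is robust to the nonlinear terms.

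In one dimension, $\Lambda=-\alpha$, where $\alpha=\cL''(0)+\frac12D''(0)$. A footnote to \cite[Thm.~4.1]{chen} suggests that higher derivatives decide the case $\alpha=0$. Theorem~\ref{thm:stationary} shows that they do not: if $D''(0)>0$ and $\alpha=0$, the point is never attractive.

\section{The Exact Threshold of a Single Neuron}
\label{sec:neuron}

Consider $f(x)=w_2\varphi(w_1x)$, where $\varphi$ is smooth, $\varphi(0)=0$ and $\varphi'(0)\ne0$. Take $\ell_i=\frac12(f(x_i)-y_i)^2$ and $A=\{(0,0)\}$. Put $c_i=\varphi'(0)x_iy_i$, and let $c_{\cB}$ be its batch mean. Condition (R) fails along both axes, but Theorem~\ref{thm:stationary} applies.

\begin{corollary}[Collapse of a Neuron]
\label{cor:neuron}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose some $x_i\ne0$. For the label-noise flow $d\theta=-\nabla\cL\,dt+\zeta\sqrt{\eta/n}\sum_i\nabla f(x_i)\,dW^i$ with $\zeta>0$, the origin is attractive if and only if
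\[
\frac{\eta\zeta^2|\varphi'(0)|}{2}>\frac{|\sum_ix_iy_i|}{\sum_ix_i^2}.
\]
\item[(b)] Suppose some $c_i\ne0$, and $\eta|c_{\cB}|\notin\{1,2\}$ for every batch. For SGD, the origin is attractive if and only if $\E\log|1+\eta c_{\cB}|<0$ and $\E\log|1-\eta c_{\cB}|<0$.
\end{enumerate}
\end{corollary}

Sufficiency in (a) is \cite[Thm.~5.1]{chen}. The inequalities in (b) were found for the linearized iteration in \cite{ziyin}. The corollary shows that both are exact for the nonlinear dynamics, including at equality.

\section{Conclusion}

A negative transverse exponent is the exact condition for stochastic collapse when the noise is nondegenerate, and when the invariant set is a nondegenerate stationary manifold. For a general affine invariant set, instability inside the set can mask a positive transverse exponent, up to half the tangential exponent and no further.

\textbf{Limitations and open problems.}
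For an affine set with internal motion and degenerate noise, we do not decide attractivity when $0\le2\Lambda\le\max(\kappa,0)$. Theorem~\ref{thm:sharp} rules out a general answer of finite order, but particular architectures may admit one. Conditions (R) and (E) fail for sign and permutation invariant sets, so for these we have only Theorem~\ref{thm:general} unless the set is stationary. The sharpness examples are for SGF. Curved sets with internal motion are not treated.

\appendix

\section{General Conditions for Attractivity}
\label{app:general}

Constants $c,C>0$ may change from line to line and never depend on the base point $a$. We write $\Psi_{s,t}$ and $\Phi_{s,t}$ for the linearized flows from time $s$ to time $t$, and $\sigma(\theta)$ for the $d\times n$ matrix with columns $-\nabla g_i(\theta)$.

Let $\pi$ be the nearest-point map onto $A$. By \cite[Thm.~4.8]{federer}, $\pi$ is $2$-Lipschitz within distance $r_0/2$ of $A$, and $\pi(a+y)=a$ for $y\in\cN_a$ with $|y|<r_0$.

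\subsection{Two standard estimates}

\begin{lemma}[Linearization]
\label{lem:lin}
Drive $\theta_t$ and $X_t$ by the same noise, with $X_0\in A$, and put $\Delta_t=\theta_t-X_t$. For every $T$ and $r\ge2$,
\[
\Big\|\sup_{t\le T}|\Delta_t|\Big\|_{L^r}\le C|\Delta_0|,\qquad
\Big\|\sup_{t\le T}|\Delta_t-\Psi_t\Delta_0|\Big\|_{L^r}\le C|\Delta_0|^2 .
\]
The moments of $\sup_{t\le T}\|\Psi_t\|$ are bounded uniformly in $X_0$. For SGF, so are those of $\sup_{t\le T}\|\Psi_t^{-1}\|$.
\end{lemma}

\begin{proof}
The coefficients are Lipschitz, and their first-order Taylor remainders at $X_t$ are at most $C|\Delta_t|^2$. For SGD, use induction on $t$. For SGF, the Burkholder--Davis--Gundy and Gronwall inequalities give the first bound. Applying them to $\Delta_t-\Psi_t\Delta_0$, with the first bound in $L^{2r}$, gives the second. Finally, $\Psi_t$ and, for SGF, $\Psi_t^{-1}$ solve linear equations with bounded coefficients.
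\end{proof}

\begin{lemma}[Small Moments]
\label{lem:mom}
If $\mu>\Lambda$, then for all small $p>0$ we have $\sup_a\E\|\Phi_t\|^p\le Ce^{p\mu t}$ for all integers $t\ge0$. If $\mu>\max(\Lambda,\kappa)$, the same holds for $\Psi_t$.
\end{lemma}

\begin{proof}
Choose $T$ with $\sup_a\E\log\|\Phi_T\|\le\mu T-1$. For SGF put $Z=\log\|\Phi_T\|$. For SGD put $Z=\max(\log\|\Phi_T\|,-K)$. Each sequence of batches has probability at least $n^{-\beta T}$, so for large $K$ the bound $\E Z\le\mu T-1$ also holds when the truncation is active.

In both cases $\E e^{|Z|}\le C$. Hence $\E e^{pZ}\le1+p(\mu T-1)+Cp^2\le e^{p\mu T}$ for small $p$. Iterate using the Markov property. The same argument applies to $J_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}(a)}

Choose $p\le1$ and $T$ with $\sup_a\E\|\Phi_T\|^p\le\frac14$. Put $r_t=d(\theta_t,A)$, and apply Lemma~\ref{lem:lin} with $X_0=\pi(\theta_0)$. For small $|\Delta_0|=d(\theta_0,A)$ it gives
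\[
\E r_T^p\le\big(\tfrac14+C|\Delta_0|^p\big)|\Delta_0|^p\le\tfrac12|\Delta_0|^p,
\qquad \E\sup_{t\le T}r_t^p\le C|\Delta_0|^p .
\]
Let $\tau$ be the first time that $r_t\ge\epsilon/2$. By the Markov property, $\E[r_{jT}^p;\tau>jT]\le2^{-j}|\Delta_0|^p$. Hence $\PP[jT<\tau\le(j+1)T]\le C2^{-j}(|\Delta_0|/\epsilon)^p$. Sum over $j$; the case $\tau=0$ is trivial. \qed

\subsection{Proof of Theorem~\ref{thm:general}(b)}

Suppose $2\Lambda>\max(\kappa,0)$. We can then fix
\[
0<\lambda<\Lambda,\qquad \mu>\max(\Lambda,\kappa),\qquad 1<q<2,\qquad\gamma>0
\qquad\text{with}\qquad q\lambda>\mu+\gamma .
\]
Let $M$ be a large integer. No constant below depends on $M$.

\textbf{Step 1: choosing the initial point.}
By Eq.~\ref{eq:vector}, there are $a\in A$ and a unit $v\in\cN_a$ such that $z_t=\log|\Phi_tv|$ satisfies $\E z_M\ge\Lambda M-C$. Call $T\in\{1,\dots,M\}$ a \emph{record} if $z_T-\lambda T>z_t-\lambda t$ for all integers $0\le t<T$.

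The running maximum of $z_t-\lambda t$ increases only at records, and then by at most $\log^+\|\Phi_{T-1,T}\|$. By Cauchy--Schwarz,
\[
(\Lambda-\lambda)M-C\le C\big(M\,\E\#\{\text{records}\}\big)^{1/2}.
\]
So the expected number of records is at least $3c_1M$ for some $c_1>0$.

Call a record $T$ \emph{good} if $T>c_1M$ and
\begin{equation}
\label{eq:tempered}
\|\Psi_{s,t}\|\le Ke^{\mu(t-s)+\gamma(T-s)}\qquad\text{for all integers }0\le s\le t\le T .
\end{equation}
For fixed $T$, Lemma~\ref{lem:mom} shows that Eq.~\ref{eq:tempered} fails with probability at most $CK^{-p}\sum_{j\ge0}(j+1)e^{-p\gamma j}$. Fix $K$ so that this is at most $c_1$. The expected number of good records is then at least $c_1M$.

A good record satisfies $\lambda c_1M\le z_T\le\log K+(\mu+\gamma)M$. The values of $z$ at distinct records differ by at least $\lambda$. Averaging over the $O(M)$ possible integer parts, we find a deterministic integer $m\ge\lambda c_1M-1$ for which
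\[
\Omega_1=\{\lfloor z_T\rfloor=m\text{ for some good record }T\}
\]
has probability at least $\rho_0>0$, with $\rho_0$ independent of $M$. Start the process at $\theta_0=a+2\epsilon e^{-m}v$.

\textbf{Step 2: controlling the remainders.}
Write $\Delta_{s+1}=\Psi_{s,s+1}\Delta_s+R_s$. Call step $s$ \emph{regular} if
\[
|R_s|\le|\Delta_s|^q\qquad\text{and}\qquad\sup_{s\le t\le s+1}|\Delta_t|^2\le|\Delta_s| .
\]
Apply Lemma~\ref{lem:lin} with $r\ge1/(2-q)$ and Markov's inequality. If $|\Delta_s|\le1$, step $s$ is irregular with conditional probability at most $C|\Delta_s|$.

Put $\epsilon'=7\epsilon/(1-e^{-\lambda})$. Let $\Omega_2$ be the event that every step $s$ with $\sum_{u\le s}|\Delta_u|\le\epsilon'$ is regular. Summing the conditional bounds gives $\PP[\Omega_2^c]\le C\epsilon'$, which is at most $\rho_0/2$ for small $\epsilon$.

\textbf{Step 3: bootstrap.}
Work on $\Omega_1\cap\Omega_2$, and let $T$ be a good record with $\lfloor z_T\rfloor=m$. The linear solution $Y_t=\Phi_t\Delta_0$ satisfies $|Y_T|\ge2\epsilon$ and $|Y_t|\le6\epsilon e^{-\lambda(T-t)}$ for integers $t\le T$. We claim that
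\[
|\Delta_t-Y_t|\le\epsilon e^{-\lambda(T-t)}\qquad(t=0,\dots,T).
\]
Suppose this holds at all $s<t$. Then $|\Delta_s|\le7\epsilon e^{-\lambda(T-s)}$, so all steps $s<t$ are regular. Since $\Delta_t-Y_t=\sum_{s<t}\Psi_{s+1,t}R_s$,
\[
|\Delta_t-Y_t|\le K(7\epsilon)^q\sum_{s<t}e^{\mu(t-s)-(q\lambda-\gamma)(T-s)}
\le C\epsilon^qe^{-(q\lambda-\gamma)(T-t)} .
\]
Here we used $q\lambda-\gamma>\mu$. As $\mu>\lambda$ and $q>1$, the claim follows for small $\epsilon$.

Hence $d(\theta_T,A)\ge|Y_T|-\epsilon\ge\epsilon$ with probability at least $\rho_0/2$. Keep $\epsilon$ fixed and let $M\to\infty$. Then $d(\theta_0,A)\to0$, so $A$ is not attractive. \qed

\subsection{Proof of Theorem~\ref{thm:general}(c)}

Suppose $\Lambda>0$. On $A$, the pseudoinverse $\sigma^+$ is bounded and $\sigma\sigma^+=P_{\cT}$, the tangential projection. Fix $k>\max(\kappa,0)$ and consider the controlled process
\begin{equation}
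\label{eq:controlled}
d\theta_t=-\nabla\cL(\theta_t)\,dt+\sigma(\theta_t)(dW_t+u_t\,dt)
\end{equation}
with $u_t=-k\,\sigma(X_t)^+\Delta_t/\max(1,|\Delta_t|)$.

The added drift is $O(|\Delta_t|)$, and it equals $-kP_{\cT}\Delta_t+O(|\Delta_t|^2)$. So Lemma~\ref{lem:lin} holds with $\Psi_t$ replaced by $e^{-kt}J_t\oplus\Phi_t$, whose tangential exponent is negative. Steps 1--3 now apply. With probability at least $\rho_0/2$, the controlled process reaches distance $\epsilon$ at a time $T\le M$, and regularity of the steps gives $\int_0^T|u_t|^2dt\le C\epsilon'<1$.

Switch the control off when $\int_0^t|u_s|^2ds$ reaches $1$. This does not affect the event just described. Let $\mathbb{Q}$ have density $Z=\exp(-\int_0^Mu\cdot dW-\frac12\int_0^M|u|^2dt)$. By Girsanov's theorem, $\theta$ is an SGF on $[0,M]$ under $\mathbb{Q}$. Since $\E Z^{-1}\le e$, Cauchy--Schwarz gives $\mathbb{Q}[F]\ge\PP[F]^2/e$ for every event $F$. So the SGF escapes with probability at least $\rho_0^2/(4e)$ from points arbitrarily close to $A$. \qed

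\section{Attractive Sets with a Positive Transverse Exponent}
\label{app:sharp}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Choose a smooth function $h$ that equals $\Lambda_0$ on $[-\frac12,\frac12]$ and $-1$ outside $(-1,1)$. Choose a smooth $\chi$ supported in $[-1,1]$ with $\chi(x)=x$ on $[-\frac12,\frac12]$. For $s\in\{0,1\}$ and $|y|\le1$, put
\[
\ell_\pm(x,y)=-\tfrac12\kappa_0x^2-\tfrac12\big(h(x)+\tfrac12\big)y^2-s\chi(x)y^q\pm\tfrac12\sqrt{\beta/\eta}\;y^2 .
\]
Cut off the $y$-dependent terms smoothly for $|y|>1$. While $0<|y|\le1$, SGF reads
\begin{align*}
dx&=\big(\kappa_0x+\tfrac12h'(x)y^2+s\chi'(x)y^q\big)\,dt,\\
d\log|y|&=\big(h(x)+sq\chi(x)y^{q-2}\big)\,dt+dW_t .
\end{align*}
Here $\varsigma^2=1$ and $X_t=X_0e^{\kappa_0t}$, so $\kappa=\kappa_0$. For each $r>0$, the path $X_t$ spends a uniformly bounded time in $\{r\le|x|\le1\}$. It follows that $\Lambda=\Lambda_0$. This proves (i), and (ii) is clear.

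If $s=0$ and $x_0=0$, then $\log|y_t|=\log|y_0|+\Lambda_0t+W_t$, which reaches $0$ almost surely. So $A$ is not attractive.

Now let $s=1$. Fix $\gamma>0$ with $\kappa_0>q(\Lambda_0+2\gamma)$, and put $r=\min(\frac12,\gamma/q)$. Let $\epsilon\le1$ be so small that the $y$-dependent terms in $dx/dt$ total at most $\kappa_0r/2$ in absolute value when $|y|\le\epsilon$. By symmetry we may start at $(x_0,\delta)$ with $0<\delta<\epsilon$. Define
\[
\tau=\inf\{t:y_t=\epsilon\},\qquad S=\inf\{t:|x_t|\ge r\},\qquad T=\frac{\log(1/\delta)}{\Lambda_0+2\gamma}.
\]
It suffices to show that $\PP[\tau<\infty]\to0$ as $\delta\to0$, uniformly in $x_0$.

\textbf{Leaving the repelling region early prevents escape.}
Consider times before $\tau$. Up to time $S$, the drift of $\log y$ is at most $\Lambda_0+\gamma$. After $S$ we have $d|x|/dt\ge\kappa_0|x|/2$, so within a bounded time the drift becomes $-1$ and stays there. On $\{S\wedge\tau\le T\}$ we therefore have
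\[
\log y_t\le-\gamma T+C+W_t-(t-T)_+\qquad(t\le\tau).
\]
Since $\sup_t(W_t-(t-T)_+)=o(T)$ in probability, $\PP[\tau<\infty,\ S\wedge\tau\le T]\to0$ uniformly in $x_0$.

\textbf{No initial point stays in the repelling region.}
Take any sequence of initial points with $\delta\to0$, all driven by the same $W$. Pass to a subsequence along which $x_0/\delta^q\to\xi\in[-\infty,\infty]$. On the event $\{S\wedge\tau>T\}$, solving the equation for $x$ gives
\[
\Big|\frac{x_0}{\delta^q}+\int_0^Te^{-\kappa_0t}\Big(\frac{y_t}{\delta}\Big)^qdt\Big|\le r\delta^{-q}e^{-\kappa_0T}\longrightarrow0 .
\]
On this event the integrand is at most $\exp\big((q\Lambda_0+q\gamma-\kappa_0)t+qW_t\big)$, which is almost surely integrable on $[0,\infty)$.

Suppose the event occurs for infinitely many terms of the sequence. Then $\xi$ is finite. Along those terms $x_t\to0$ locally uniformly, so $y_t/\delta\to e^{\Lambda_0t+W_t}$. Dominated convergence gives
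\[
\int_0^\infty e^{(q\Lambda_0-\kappa_0)t+qW_t}\,dt=-\xi .
\]
This integral has no atoms, because it is strictly increasing in $W_1$ given the independent process $W_t-(t\wedge1)W_1$. So almost surely the event occurs only finitely often, and its probability tends to $0$. This proves (iii). \qed

\section{The Exact Condition for Affine Sets}
\label{app:affine}

\subsection{Proof of Theorem~\ref{thm:scale}}

\begin{lemma}[Linear Escape]
\label{lem:linear}
Assume (R). Suppose there is $K\ge1$ with $\PP[\sup_t|\Phi_tv|>K]\le\frac12$ for all $a\in A$ and all unit normal $v$. Then $\Lambda<0$.
\end{lemma}

\begin{proof}
Put $z_t=\log|\Phi_tv|$. The strong Markov property gives $\PP[\sup_tz_t>j\log(2K)]\le2^{-j}$. Hence $\E\sup_tz_t\le C_0$, uniformly in $(a,v)$.

Fix $R>\max(\log K,\,5C_0+4)$. The process $z$ has bounded drift, and its variance rate is bounded above and below. It\^o's formula for $e^{Cz}$ with large $C$ shows that its exit time from $(-R,R)$ has uniformly bounded mean. So there is an integer $T$ by which it exits with probability at least $\frac34$.

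It exits at $R$ with probability at most $\frac12$, so it hits $-R$ by time $T$ with probability at least $\frac14$. Restarting at that hitting time gives $\E z_T\le\frac14(C_0-R)+C_0\le-1$. By the Markov property $\E z_{jT}\le-j$ for all $(a,v)$, and Eq.~\ref{eq:vector} gives $\Lambda\le-1/T$.
\end{proof}

If $\Lambda<0$, Theorem~\ref{thm:general}(a) gives $\delta=c(\rho)\epsilon$. Conversely, put $c=c(\frac12)$ and start at $a+\delta'v$ with $\delta'=c\epsilon/2$. By Lemma~\ref{lem:lin}, as $\epsilon\to0$, $d(\theta_t,A)/\delta'$ converges to $|\Phi_tv|$ in probability, uniformly on bounded time intervals. So the hypothesis of Lemma~\ref{lem:linear} holds with $K=\max(1,2/c)$. \qed

\subsection{Time spent near a moving boundary}

\begin{lemma}[Uniform Occupation Bound]
\label{lem:occ}
Let $B$ be a standard Brownian motion and $f$ a continuous function. Put $Z=f+B$ and $\tau=\inf\{t:Z_t\ge0\}$. There is an absolute constant $C$ such that
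\[
\E\int_0^\tau\mathbf 1\{Z_t\ge-j\}\,dt\le Cj^3\qquad\text{for all }j\ge1 .
\]
\end{lemma}

\begin{proof}
Fix $t\ge j^3$. Put $h_k=2^kj^3$, and let $\xi_k=B_t-B_{t-h_k}$ whenever $h_k\le t$. Let $k_*$ be the least $k\ge0$ with $\xi_k\le h_k^{2/3}$. Looking at the largest admissible $k$ shows that $k_*$ fails to exist with probability at most $e^{-ct^{1/3}}$.

If $k_*=k\ge1$, then $\xi_{k-1}-\xi_k/2>(2^{-2/3}-\frac12)h_k^{2/3}$. The left side is a centered Gaussian of variance $h_k/4$, independent of the pair $\big(\xi_k,(B_s)_{s\le t-h_k}\big)$. With $p_0=1$ and $p_k=e^{-ch_k^{1/3}}$ for $k\ge1$, we obtain
\[
\PP[\tau>t,\ Z_t\ge-j,\ k_*=k]\le p_k\,\PP\big[\tau>t-h_k,\ -j\le Z_t<0,\ \xi_k\le h_k^{2/3}\big].
\]

For $x\le h_k^{2/3}$, the ratio of the densities of $\xi_k$ at $x$ and at $x+j$ is at most $\exp\big(jh_k^{-1/3}+j^2/(2h_k)\big)\le e^{3/2}$. Condition on $(B_s)_{s\le t-h_k}$ and shift $\xi_k$ by $j$. The last probability is then at most
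\[
e^{3/2}\,\PP[\tau>t-h_k,\ Z_t\ge0]\le e^{3/2}\,\PP[t-h_k<\tau\le t].
\]
The integral of $\PP[t-h_k<\tau\le t]$ over $t$ is at most $h_k$. So the expectation is at most $j^3+C+e^{3/2}\sum_kp_kh_k\le Cj^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:elliptic}}

Sufficiency is Theorem~\ref{thm:general}(a). Assume $\Lambda\ge0$. Let $Y_t=\Phi_tY_0$ with $0<|Y_0|<2\epsilon\le1$, and let $\tau$ be the first time that $|Y_t|=2\epsilon$.

\textbf{Step 1: the linear process spends little time at large distances.}
Let $\mathcal G$ be the generator of $(X,Y)$. For tangent $u$ and normal $w$, condition (E) with $\xi=u+|Y|w$ gives
\[
\sum_i\ip{\nabla g_i(X)+G_i(X)Y}{u+w}^2\ge c_0|Y|^2|w|^2\ge c_0\ip{Y}{w}^2 .
\]
So $\mathcal G'=\mathcal G-\frac{c_0}2(Y\cdot\nabla_Y)^2$ is the generator of an SDE with continuous coefficients of linear growth. It commutes with dilations of $Y$.

Take a weak solution $(X',Y')$ of this SDE and an independent Brownian motion $B$. Then $(X',e^{\sqrt{c_0}B}Y')$ solves the martingale problem for $\mathcal G$. That problem is well posed, since the equation for $(X,Y)$ has locally Lipschitz coefficients of linear growth. Thus $c_0^{-1/2}\log(|Y_t|/2\epsilon)$ has the law of $f+B$, with $f$ continuous and independent of $B$. Conditioning on $f$ and applying Lemma~\ref{lem:occ},
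\begin{equation}
\label{eq:green}
\E\int_0^\tau|Y_t|^2dt\le C\epsilon^2\sum_{j\ge1}j^3e^{-2\sqrt{c_0}(j-1)}\le C\epsilon^2 ,
\end{equation}
uniformly in $X_0$ and $Y_0$.

\textbf{Step 2: tracking the linear process.}
Let $\theta_t=x_t+y_t$, with $x_t\in A$ and $y_t$ normal, solve Eq.~\ref{eq:controlled} from $\theta_0=X_0+Y_0$. Measure the tracking error by
\[
w_t=(x_t-X_t)+(y_t-Y_t)/|Y_t| .
\]
Let $\Sigma_t$ have columns $-\nabla g_i(X_t)-G_i(X_t)Y_t/|Y_t|$. By (E), it has a bounded right inverse $\Sigma_t^+$. Use the control $u_t=-k\Sigma_t^+w_t$ until $\tau'=\tau\wedge\inf\{t:|w_t|=r\}$, and $u_t=0$ afterwards. The constants $r\le\frac12$ and $k$ are chosen below.

For $F\in\{\cL,g_1,\dots,g_n\}$ and $t\le\tau'$, Taylor's theorem gives
\begin{align*}
|P_{\cT}\nabla F(\theta_t)-\nabla F(X_t)|&\le C(|w_t|+|Y_t|),\\
|P_{\cN}\nabla F(\theta_t)-\nabla^2F(X_t)Y_t|&\le C|Y_t|\,(|w_t|+|Y_t|).
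\end{align*}
The process $\log|Y_t|$ has bounded It\^o coefficients. So It\^o's formula yields
\[
dw_t=\big(\alpha_t+(\Sigma_t+S_t)u_t\big)\,dt+S_t'\,dW_t,
\qquad|\alpha_t|+\|S_t\|+\|S_t'\|\le C(|w_t|+|Y_t|),
\]
with $C$ independent of $k$, $r$ and $\epsilon$.

Fix $r$ so small that $\|S_t\Sigma_t^+\|\le\frac12$ for all small $\epsilon$. The drift of $|w_t|^2$ is then at most $(C_1-k)|w_t|^2+C_1|Y_t|^2$, with $C_1$ independent of $k$. Take $k=C_1+1$. Since $w_0=0$, Eq.~\ref{eq:green} gives
\[
\E|w_{t\wedge\tau'}|^2+\E\int_0^{t\wedge\tau'}|w_s|^2ds\le C\epsilon^2\qquad\text{for all }t .
\]
Hence $\PP[\tau'<\tau]\le C\epsilon^2$ and $\E\int_0^\infty|u_t|^2dt\le C\epsilon^2$. On $\{\tau'=\tau<\infty\}$ we have $|y_\tau|\ge\epsilon$.

\textbf{Step 3: removing the control.}
By Girsanov's theorem and Pinsker's inequality, the laws of the controlled process and of SGF differ by at most $C\epsilon$ in total variation on every finite time interval. So SGF from $X_0+Y_0$ reaches distance $\epsilon$ with probability at least $\PP[\tau<\infty]-C\epsilon$.

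Fix $\epsilon$ with $C\epsilon\le\frac14$. Since $\Lambda\ge0$, Lemma~\ref{lem:linear} provides pairs $(X_0,Y_0)$ with $|Y_0|$ arbitrarily small and $\PP[\tau<\infty]>\frac12$. So $A$ is not attractive. \qed

\section{The Exact Condition for Stationary Manifolds}
\label{app:stationary}

Here $\kappa\le0$, so Theorem~\ref{thm:general} settles the case $\Lambda\ne0$. Assume $\Lambda=0$ until the end of App.~\ref{app:critical}.

\subsection{A critical tuple of Hessians and its blocks}

For $H\in\cH$, let $\Psi^H_t$ be the linear flow with constant Hessians $H$. Let $P_H$ be the orthogonal projection onto the range of $\sum_iH_i^2$. The Hessians $H_i(a)$ vanish on $\cT_a$, so by (N1) the spectrum of $\sum_iH_i^2$ avoids $(0,c_0)$. Therefore $P_H$ is Lipschitz in $H$, and $P_{H(a)}$ projects onto $\cN_a$.

The functions $l_t(H)=\E\log\|\Psi_t^HP_H\|$ are subadditive in $t$ and continuous on the compact set $\cH$. For SGD, continuity uses the invertibility of $I-\eta H_{\cB}$, which follows from (N2). The compact sets $\{l_{2^j}\ge0\}$ are thus nonempty and nested. Fix $H^*$ in their intersection. Then $\lim_t l_t(H^*)/t=0$.

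From now on, $\cN$ is the range of $P_{H^*}$ and $\Phi_t=\Psi_t^{H^*}|_{\cN}$. The matrices $H_i$, their mean $\bar H$, and the $G_i$ are those of $H^*$, restricted to $\cN$. Let $\Gamma\subset GL(\cN)$ be the closed semigroup generated by the support of $\Phi_1$. We single out a finite subset $\cS\subset\Gamma$.
\begin{itemize}
\item For SGD, $\cS=\{I-\eta H_i\}_{i\le n}$, obtained from constant batches.
\item For SGF, put $F=-\bar H-\frac12\sum_iG_i^2$. By the support theorem \cite{sv}, the support of $\Phi_1$ is the closure of the finite products $\prod_j\exp\big(t_j(F+\sum_is_{ij}G_i)\big)$ with $t_j>0$, $\sum_jt_j=1$ and $s_{ij}\in\R$. Take $\cS=\{e^F\}\cup\{e^{F+G_i}\}_{i\le n}$.
\end{itemize}
In both cases $\Gamma$ is closed under transposition, and the following hold.
\begin{itemize}
\item[(S1)] Each $S\in\cS$ is symmetric, and no two elements of $\operatorname{spec}(S)\cup\{1\}$ sum to zero.
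\item[(S2)] A subspace invariant under $\cS$ is invariant under all $H_i$, and hence under $\Gamma$.
\item[(S3)] The matrices in $\cS$ have no common nonzero fixed vector, since it would lie in every $\ker H_i$.
\end{itemize}

By symmetry, $\cN$ is an orthogonal sum of minimal invariant subspaces, which we call \emph{blocks}. The action on each block $V$ is \emph{strongly irreducible}: no finite union of nonzero proper subspaces is invariant. To see this, note that each $S\in\cS$ would permute the maximal members of such a union, so some power $S^r$ would preserve each of them. By (S1), $x\mapsto x^r$ is injective on $\operatorname{spec}(S)$, so $S$ is a polynomial in $S^r$. Each member would then be invariant, contradicting minimality.

We use two published results. A semigroup is \emph{proximal} if scalar multiples of its elements accumulate at a matrix of rank one.
\begin{itemize}
\item[(BQ)] \cite[Lemma~4.13]{bq}. Let $\Gamma\subset GL(V)$ be a strongly irreducible semigroup. There are $r\ge1$ and a subquotient $W$ of $\bigwedge^rV$ on which $\Gamma$ is strongly irreducible and proximal, with $\|g\|^r\le C\|g\|_W$ for all $g\in\Gamma$.
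\item[(G)] Guivarc'h's theorem \cite[Thm.~VI.2.1]{bl}. Suppose a law on $GL(W)$ satisfies $\E\max(\|g\|,\|g^{-1}\|)^s<\infty$ for some $s>0$ and generates a strongly irreducible proximal semigroup. Then its stationary measure $\nu$ on projective space satisfies $\sup_{|w|=1}\int|\ip{\xi}{w}|^{-2\gamma}d\nu(\xi)<\infty$ for some $\gamma\in(0,1]$. Here $\xi$ is a unit representative.
\end{itemize}

\begin{lemma}[A H\"older Martingale on Each Critical Block]
\label{lem:block}
Let $V$ be a block with $\lim_t\frac1t\E\log\|\Phi_t|_V\|=0$. There is a function $\psi_V$ on $V\setminus\{0\}$, H\"older continuous on the unit sphere, such that
\[
\psi_V(sv)=\log|s|+\psi_V(v)\qquad\text{and}\qquad\E\psi_V(\Phi_1v)=\psi_V(v).
\]
Moreover, there is $c>0$ such that $\inf_v\operatorname{Var}\psi_V(\Phi_tv)\ge c$ for all large integers $t$.
\end{lemma}

\begin{proof}
Restrict all matrices to $V$. We first show that
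\begin{equation}
\label{eq:negmom}
\sup_{t,\ |v|=1}\E\big(\|\Phi_t\|/|\Phi_tv|\big)^\gamma<\infty .
\end{equation}
Since $\Gamma$ is closed under transposition, we can realize $W$ from (BQ) as a subspace of $\bigwedge^rV$ whose orthogonal projection $\Pi$ commutes with $\Gamma$. The vectors $v$ with $\Pi(v\wedge u)=0$ for all $u\in\bigwedge^{r-1}V$ form a proper invariant subspace, which must be zero. So for each unit $v$ there is a unit $u$ such that $w=\Pi(v\wedge u)$ has $|w|\ge c$. From $|gw|\le|gv|\,\|g\|^{r-1}$ we get $\|g\|/|gv|\le C\|g\|_W/|gw|$.

Take $g=\Phi_t$. Let $\xi$ be independent of $g$, with the stationary law $\nu$ of the transposed walk on $W$. Then $\xi'=g^\intercal\xi/|g^\intercal\xi|$ also has law $\nu$. For a unit top singular vector $w_g$ of $g^\intercal$ on $W$,
\[
|gw|\ge|g^\intercal\xi|\,|\ip{\xi'}{w}|\ge\|g\|_W\,|\ip{\xi}{w_g}|\,|\ip{\xi'}{w}| .
\]
Now (G) and Cauchy--Schwarz give Eq.~\ref{eq:negmom}.

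\emph{Construction.}
Put $h_t(v)=\E\log|\Phi_tv|$. By Eq.~\ref{eq:negmom} and $\log(1+x)\le x^\gamma/\gamma$, the functions $h_t$ are uniformly $\gamma$-H\"older on the sphere, and they lie within $C$ of $\E\log\|\Phi_t\|$ there. The sequence $\E\log\|\Phi_t\|$ is subadditive with rate $0$, so it is nonnegative. The sequence $\min_{|v|=1}h_t(v)$ is superadditive with rate $0$, so it is nonpositive. Hence $|h_t|\le C$ on the sphere.

By Arzel\`a--Ascoli, a subsequence of the averages $\frac1T\sum_{t<T}h_t$ converges uniformly. Since $\E h_t(\Phi_1v)=h_{t+1}(v)$, the limit $\psi_V$ has the two stated properties.

\emph{Variance.}
The variance of the martingale $\psi_V(\Phi_tv)$ is nondecreasing in $t$ and continuous in $v$. By compactness, it suffices to rule out a unit $v$ for which it vanishes at every $t$. For such a $v$, we would have $c\le|gv|\le C$ for all $g\in\Gamma$. The orbit of $v$ spans $V$, so $\Gamma$ would be bounded on $V$.

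By (S1), each $S\in\cS$ would then have spectrum in $(-1,1]$, so that $|Sx|=|x|$ only if $Sx=x$. By (S3), the product $g$ of all elements of $\cS$ would have $\|g\|<1$. Then $g^jv\to0$, a contradiction.
\end{proof}

\subsection{Combining the blocks}

Let $\cN_0\ne\{0\}$ be the sum of the blocks with exponent zero. Let $\cN_-$ be the sum of the others, whose exponents are negative. For $y\in\R^d$, write $y^0$ and $y^-$ for the orthogonal projections onto these two spaces. Define
\[
\psi(y)=\max_{V\subset\cN_0}\psi_V(P_Vy),\qquad Q(y)=\min\big\{1,(|y^-|/|y^0|)^p\big\},
\]
where the maximum is over blocks, $\psi_V(0)=-\infty$, and $Q(y)=1$ if $y^0=0$. Then $\psi(y)=\log|y^0|+O(1)$.

We can fix a large integer $m$ and small $p,s_0>0$ with the following property. With $M=\Psi_m^{H^*}$ and $U=\psi(My)-\psi(y)$, every $y$ with $y^0\ne0$ satisfies
\begin{equation}
\label{eq:step}
\E e^{sU}\ge1+cs^2\quad(0<s\le s_0),\qquad\E e^{|U|}\le C,\qquad\E Q(My)\le Q(y).
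\end{equation}
The second bound holds because $M$ and $M^{-1}$ have finite moments. For the first, $U$ is at least the increment of $\psi_V$ for a block that attains the maximum at $y$. That increment has mean zero, variance at least $c$ and bounded third moment, and $e^x\ge1+x+x^2/2+x^3/6$.

For the third we may assume $\cN_-\ne\{0\}$. The variable $\log\big(\|M|_{\cN_-}\|\,|y^0|/|My^0|\big)$ has mean at most $-cm+C\le-1$ for large $m$, and it has bounded exponential moments. So its exponential has $p$-th moment at most $1$ for small $p$.

Finally, each $e^{\psi_V}$ is H\"older on bounded subsets of $V$. After decreasing $\gamma$,
\begin{equation}
\label{eq:holder}
\min\big\{1,\ |\psi(y')-\psi(y)|+|Q(y')-Q(y)|\big\}\le C\big(|y'-y|/|y^0|\big)^\gamma .
\end{equation}

\begin{lemma}[First Passage]
\label{lem:passage}
Let $U_1,U_2,\dots$ be adapted and satisfy the first two bounds of Eq.~\ref{eq:step} conditionally on the past. Put $S_k=U_1+\dots+U_k$ and $\tau=\min\{k:S_k\ge1\}$. Then $\PP[\tau>T]\le CT^{-1/4}$.
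\end{lemma}

\begin{proof}
The process $e^{sS_k}(1+cs^2)^{-k}$ is a submartingale. Also $\E[e^{S_\tau};\tau\le T]\le e\sum_{k\le T}\E e^{U_k}\le CT$. Optional stopping and H\"older's inequality give
\[
1\le(CT)^s\,\PP[\tau\le T]^{1-s}+e^s(1+cs^2)^{-T}.
\]
Taking $s=T^{-1/3}$ for large $T$ yields $\PP[\tau>T]\le CT^{-1/3}\log T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stationary}}
\label{app:critical}

\textbf{Step 1: one period of the nonlinear process.}
Write $\theta_{km}=a_k+y_k$, where $a_k$ is a measurably chosen nearest point of $A$. Let $M_{k+1}$ be the flow $\Psi^{H^*}$ over $[km,(k+1)m]$, driven by the same noise as $\theta$. If $|y_k|\le1$, then conditionally on the past,
\begin{equation}
\label{eq:period}
\|a_{k+1}-a_k\|_{L^2}\le C|y_k|^2,\qquad
\|y_{k+1}-M_{k+1}y_k\|_{L^2}\le C|y_k|\big(|y_k|+|H(a_k)-H^*|\big).
\end{equation}

Indeed, Lemma~\ref{lem:lin} gives $\theta_{(k+1)m}=a_k+w+R$. Here $w\in\cN_{a_k}$ is the image of $y_k$ under the linear flow at $a_k$, and $\|R\|_{L^4}\le C|y_k|^2$. If $|w|+|R|\le r_0/2$, then $|a_{k+1}-a_k|\le2|R|$. Otherwise $|a_{k+1}-a_k|\le2(|w|+|R|)\le C(|w|+|R|)^2$. This proves the first bound. The second follows because $H\mapsto\Psi_m^H$ is Lipschitz into $L^2$.

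\textbf{Step 2: a comparison process.}
Fix a large integer $j_0$ and a unit $v\in\cN_0$. For small $\delta$, choose $a_0\in A$ with $|H(a_0)-H^*|\le\delta$, and put $y_0=\delta P_{H(a_0)}v$. Then $\psi(y_0)=\log\delta+O(1)$, and $Q(y_0)\to0$ as $\delta\to0$. Define
\begin{gather*}
U_{k+1}=\psi(M_{k+1}y_k)-\psi(y_k),\qquad Z_k=\psi(y_0)+\sum_{i=1}^kU_i,\qquad R_k=\max_{i\le k}e^{Z_i},\\
E_{k+1}=\min\Big\{1,\ |\psi(y_{k+1})-\psi(M_{k+1}y_k)|+|Q(y_{k+1})-Q(M_{k+1}y_k)|+\frac{|a_{k+1}-a_k|}{R_k}\Big\}.
\end{gather*}
Let $\tau_{\rm err}$ be the first $k$ at which $Q(y_k)=1$ or $E_1+\dots+E_k\ge1$. For $k\ge\tau_{\rm err}$, use $v$ in place of $y_k$ in the definition of $U_{k+1}$. Lemma~\ref{lem:passage} then applies after any stopping time. In particular, $\tau=\min\{k:Z_k\ge-j_0\}$ is almost surely finite.

For $k<\tau_{\rm err}$ we have
\[
|\psi(y_k)-Z_k|\le1,\qquad|a_k-a_0|\le R_k,\qquad|y_k^-|\le|y_k^0| .
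\]
Suppose also that $k<\tau$. Then $|H(a_k)-H^*|\le CR_k\le Ce^{-j_0}$. Since $y_k\in\cN_{a_k}$, it follows that $|y_k-P_{H^*}y_k|\le Ce^{-j_0}|y_k|$. Hence $|y_k|\le C|y_k^0|\le CR_k\le1$.

By Eq.~\ref{eq:period} and Cauchy--Schwarz, the ratio $|y_{k+1}-M_{k+1}y_k|/|M_{k+1}y_k^0|$ has conditional mean at most $CR_k$. Together with Eq.~\ref{eq:holder} and the first bound in Eq.~\ref{eq:period}, this gives
\begin{equation}
\label{eq:err}
\E[E_{k+1}\mid\mathcal F_{km}]\le CR_k^\gamma\qquad\text{on }\{k<\tau\wedge\tau_{\rm err}\}.
\end{equation}
The constant does not depend on $j_0$ or $\delta$.

\textbf{Step 3: the errors are summable.}
For an integer $j>j_0$, let $n_j$ count the indices $k$ with $e^{-j}\le R_k<e^{1-j}$. Apply Lemma~\ref{lem:passage} from the first time that $Z_k\ge-j$. It gives $\PP[n_j>j^8]\le Cj^{-2}$. Put
\[
\omega=\sum_{j>j_0}j^8e^{\gamma(1-j)},\qquad
\tau_{\rm slow}=\min\Big\{k:\sum_{i\le k}R_i^\gamma>\omega\Big\}.
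\]
Then $\PP[\tau_{\rm slow}<\tau]\le C/j_0$.

The stopping time $k_*=\tau\wedge\tau_{\rm err}\wedge\tau_{\rm slow}$ is bounded, since $R_k\ge R_0>0$. By Eq.~\ref{eq:err} and the last bound in Eq.~\ref{eq:step},
\[
\E\sum_{k=1}^{k_*}E_k\le C\omega,\qquad\E Q(y_{k_*})\le Q(y_0)+C\omega .
\]
Markov's inequality gives $\PP[\tau_{\rm err}=k_*]\le Q(y_0)+C\omega$. Therefore
\[
\PP[\tau<\tau_{\rm err}]\ge1-C/j_0-C\omega-Q(y_0).
\]
On this event, $d(\theta_{\tau m},A)\ge|y_\tau^0|\ge ce^{-j_0}$.

Given $\rho$, choose $j_0$ with $C/j_0+C\omega\le\rho/2$, and put $\epsilon=ce^{-j_0}$. For all small $\delta$, the process reaches distance $\epsilon$ with probability at least $1-\rho$. In particular, $A$ is not attractive. \qed

\subsection{Proof of Corollary~\ref{cor:neuron}}

The label-noise flow has the law of the SGF for the $2n$ losses $\cL\pm\zeta\sqrt\beta f(x_i)$. In both parts of the corollary, all Hessians at the origin are multiples of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and they are not all zero. So (N1) holds, and the linearization is diagonal in the coordinates $w_1\pm w_2$. In (a) this gives
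\[
\Lambda=\frac{|\varphi'(0)|}{n}\Big|\sum_ix_iy_i\Big|-\frac{\eta\zeta^2\varphi'(0)^2}{2n}\sum_ix_i^2 .
\]
In (b) it gives $\Lambda=\max_\pm\E\log|1\pm\eta c_{\cB}|$, and (N2) says exactly that $\eta|c_{\cB}|\notin\{1,2\}$. Apply Theorem~\ref{thm:stationary}. \qed

\end{document}
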